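# Minimax Convex Reconstruction for Compressed Sensing with Generalized Elastic Net Prior and Orthogonally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse signal from noisy underdetermined measurements when a noisy copy of the signal, the generalized elastic net prior (GENP), is available. Wang and Liang obtained the minimax noise sensitivity $M^*$ of one two-parameter penalty for Gaussian matrices. We determine the exact asymptotic minimax risk over all convex penalties built from the GENP, for well-conditioned right-orthogonally invariant matrices with any limiting spectrum. For Gaussian matrices this risk is always strictly below $M^*$, and the gain is unbounded on the LASSO phase transition curve. In an explicit region it equals the minimax risk over all estimators. A parameterless program attains it in the whole sampling plane. The main tool is a decoupling inequality for Haar matrices that is uniform over convex penalties.

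## 1. Introduction

Suppose that a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries is observed through
$$y=Ax+w,\qquad \tilde x=x+w_s. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$, $w\sim N(0,\sigma^2I)$ and $w_s\sim N(0,\sigma_s^2I)$ are independent. The vector $\tilde x$ is the GENP. We fix $\sigma,\sigma_s>0$ and let
$$m/n\to\delta\in(0,1),\qquad k/n\to\varepsilon\in(0,1),\qquad \rho=\varepsilon/\delta,\qquad \gamma_s=\sigma_s/\sigma .$$

Wang and Liang [1] proposed GENP-LASSO, which is least squares with the penalty $\lambda\|z\|_1+\frac{\tau_s}{2}\|z-\tilde x\|^2$. Their main result, obtained from formal state evolution for Gaussian $A$, is that its minimax risk per entry is $\sigma^2M^*$. The number $M^*$ is the positive root of
$$M^2+(\delta\gamma_s^2+\delta-a\gamma_s^2)M=a\delta\gamma_s^2 \tag{2}$$
at $a=M^\pm(\varepsilon)$, the minimax risk of soft thresholding. They left open the construction of a parameterless method that works above the LASSO phase transition.

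In this paper, we optimize over every convex penalty, including non-separable ones with arbitrary dependence on $\tilde x$, and we allow a general spectrum. Our main result, Proposition 5.1, gives the exact minimax risk. It shows that $M^*$ is never optimal, even among convex programs. It also determines exactly when a convex program can replace $M^\pm(\varepsilon)$ in (2) by the unrestricted scalar minimax risk. Proposition 6.1 solves the open problem of [1] in the large system limit. We use $M^*$ only as a benchmark, and no proof relies on formal state evolution.

### 1.1 Related work

The noise sensitivity of LASSO was found in [2], and minimax denoisers were placed inside approximate message passing (AMP) in [3]. AMP with side information and its state evolution were developed in [4, 5] for a given joint law of signal and side information. Noiseless recovery with an initial estimate is treated in [6].

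The closest results concern the limits of convex regularization without side information. Celentano and Montanari [7] prove a lower bound for permutation-invariant penalties and Gaussian matrices under a bounded-width condition, and show that it is tight in certain cases. Tan, Yang and Rush [8] treat right-orthogonally invariant matrices. They show that admissible fixed separable penalties cannot beat Bayes vector AMP. The error of a given separable penalty for such matrices is studied in [9]. Our lower bound covers these matrices without any separability, symmetry or width condition, and it is attained. We do fix a rule for breaking ties between minimizers.

Several ideas are borrowed. The comparison with the best proximal denoiser is from [7]. Our scalar problem is a conditional version of the antitonic score projection of [10]. The orthogonal pair in Section 4.3 is the one behind vector AMP [11]. Kac–Rice formulas were applied to convex estimation with Gaussian data in [12], and our determinant bound is a conditioned form of finite free convolution [13]. The variance estimates in Section 6 follow Dicker's moment method [14].

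## 2. Background: Minimax MSE of Scalar Denoisers

Let $\mathcal F_\varepsilon$ be the set of laws $p$ on $\mathbb R$ with $p(\{0\})\ge1-\varepsilon$. Let $Z\sim N(0,1)$, with distribution function $\Phi$, and let $\eta(\cdot\,;\alpha)$ denote soft thresholding. Its risk $r(x)=E(\eta(x+Z;\alpha)-x)^2$ increases strictly in $|x|$ to $1+\alpha^2$. Hence [2]
$$M^\pm(\varepsilon)=\min_\alpha\big\{\varepsilon(1+\alpha^2)+2(1-\varepsilon)E(Z-\alpha)_+^2\big\}.$$
From now on $\alpha>0$ is the minimizer. The first-order condition gives
$$M^\pm(\varepsilon)=\varepsilon+2(1-\varepsilon)\Phi(-\alpha). \tag{3}$$

Let $M(\varepsilon)$ be the minimax risk over $\mathcal F_\varepsilon$ among all denoisers. There is a least favorable law $p_\varepsilon\in\mathcal F_\varepsilon$ with Bayes risk $M(\varepsilon)$, and its posterior mean $\eta_\varepsilon$ has risk at most $M(\varepsilon)$ throughout $\mathcal F_\varepsilon$ [15, 16]. Revealing the support, and trying the threshold $\sqrt{2\log(1/\varepsilon)}$, gives
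$$\varepsilon\le M(\varepsilon)\le M^\pm(\varepsilon)\le2\varepsilon\big(1+\log(1/\varepsilon)\big). \tag{4}$$
We put $L(\varepsilon)=\sup\eta_\varepsilon'$ and $\ell_\varepsilon=16\log(2/\varepsilon)$.

## 3. GENP-aided Convex Programs

A *penalty* is a measurable function $J(z;\tilde x)$ that is closed, proper and convex in $z$. It may depend on all parameters of the model. It defines
$$\hat x_J=\arg\min_z\ \tfrac12\|y-Az\|^2+J(z;\tilde x). \tag{5}$$
If there are several minimizers we take the one of least norm. If there is none, the error is infinite.

We assume the following about $A$.

- $AO$ has the law of $A$ for every orthogonal $O$.
- The eigenvalue distribution of $A^TA$ converges in probability to a law $\mu$.
- For some $B$, the eigenvalues of $AA^T$ lie in $[1/B,B]$ with probability tending to one, and $\sup_nE\|A\|^8<\infty$.

The spectrum enters through
$$D(\lambda')=\int\frac{\lambda't}{1+\lambda't}\,d\mu(t),\qquad T(d)=\frac{1-d}{d}\,D^{-1}(d)\quad(0<d<\delta).$$
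Set $T(0)=1/\int t\,d\mu$ and $T=\infty$ on $[\delta,\infty)$. The function $T$ is continuous with values in $(0,\infty]$. It is nondecreasing, because $1/T(D(\lambda'))$ is the mean of the law proportional to $d\mu/(1+\lambda't)$, and this law decreases stochastically in $\lambda'$.

For *Gaussian* $A$, with i.i.d. $N(0,1/m)$ entries, the Marchenko–Pastur equation gives $T(d)=1/(1-d/\delta)$. If $AA^T=I/\delta$, then $T(d)=(1-d)/(1-d/\delta)$.

## 4. Fixed-Point Analysis and Parameter Selection

### 4.1 The scalar problem

Let $X\sim p$, $V=X+\tau Z$ and $\tilde X=X+\sigma_sZ'$, with independent standard normal $Z,Z'$. The precision-weighted mean $\bar V$ of $V$ and $\tilde X$ is sufficient for $X$. Its noise variance is
$$\xi^2=\xi^2(\tau)=(\tau^{-2}+\sigma_s^{-2})^{-1}.$$
A *rule* is a measurable $f(v,\tilde x)$ that is nondecreasing in $v$. It estimates $X$ by $V-f(V,\tilde X)$. Define
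$$R_p(\tau)=\inf_fE\big(\tau Z-f(V,\tilde X)\big)^2,\qquad R_\varepsilon(\tau)=\sup_{p\in\mathcal F_\varepsilon}R_p(\tau). \tag{6}$$

To handle unbounded signals, we also allow laws on the compact space $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. At $X=\infty$ only the linear rules $\theta(v-\tilde x)$ are allowed, read as $\theta(\tau Z-\sigma_sZ')$. The best of them returns $\bar V$. Thus a law with mass $a$ at infinity and conditional law $p_0$ on $\mathbb R$ has $R_p=(1-a)R_{p_0}+a\xi^2$.

**Proposition 4.1.**

1. The infimum in (6) is attained by a rule $f_*$ that is 1-Lipschitz in $v$, and $Ef_*^2=\tau E[Zf_*]=\tau^2-R_p(\tau)$.
2. $R_p(\tau)$ is nondecreasing and at most $\xi^2$, and $R_p(\tau)/\tau^2$ is nonincreasing.
3. On laws on $\mathbb R$, the map $p\mapsto R_p(\tau)$ is concave and continuous in total variation.

*Proof.* (1) Fix $\tilde x$. The unrestricted minimizer $f_B(v)=v-E[X\mid v,\tilde x]$ is continuous with slope at most one. The restricted minimizer $f_*$ is its isotonic regression. On the quantile scale of $V$, this is the derivative of the greatest convex minorant of the primitive of $f_B$. So $f_*$ is continuous, agrees with $f_B$ on the contact set, and is constant on each complementary interval. Its slope is therefore at most one. The identities express the orthogonality of a projection onto a convex cone.

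(2) Let $h_i=\operatorname{prox}_{\lambda_iJ}(x+\tau_iZ)-x$ for $i=1,2$, in any dimension, with $\lambda_1/\tau_1=\lambda_2/\tau_2$. Monotonicity of $\partial J$ gives $\langle h_1-h_2,h_1/\tau_1-h_2/\tau_2\rangle\le0$. By Cauchy–Schwarz,
$$\|h_2\|\le\max(1,\tau_2/\tau_1)\,\|h_1\|. \tag{7}$$
The map $v-f_*$ is nondecreasing and 1-Lipschitz, so it is a proximal map. Applying (7) to it gives both monotonicity claims. The best linear rule gives $R_p\le\xi^2$.

(3) An infimum of linear functionals is concave. Clipping a rule at $\pm K$ raises its risk by at most $4\tau^2E[Z^2;\tau|Z|>K]$, and the clipped rule has risk at most $(\tau+K)^2$ at every $x$. This gives continuity. The same argument applies to the unrestricted Bayes risk. ∎

### 4.2 The fixed point

Let $R\ge0$ have the properties in Proposition 4.1(2). They imply that $R$ is continuous. The equation
$$\tau^2=\sigma^2\,T\big(R(\tau)/\tau^2\big) \tag{8}$$
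has exactly one root, since its right side is continuous, nonincreasing, bounded away from zero and eventually finite. We call the value of $R$ at the root the *equilibrium risk*. The root and the equilibrium risk are nondecreasing in both $R$ and $T$. If $R$ increases strictly at every $\tau$, so does the equilibrium risk.

We use three instances.

- For $R_p$, the root is $\tau_p$, the equilibrium risk is $E_p$, and $d_p=E_p/\tau_p^2<\delta$.
- For $R_\varepsilon$, the root is $\tau_\varepsilon$ and the equilibrium risk is $\sigma^2M^{\rm c}$.
- For $a\,\xi^2(\tau)$, the root is $\tau(a)$ and the equilibrium risk is $\sigma^2\mathcal M(a)$.

For Gaussian $A$, equation (8) reads $\tau^2=\sigma^2+R(\tau)/\delta$. Then $\mathcal M(a)$ is the positive root of (2), and $M^*=\mathcal M(M^\pm(\varepsilon))$.

**Proposition 4.2.** Every law $p$ on $\bar{\mathbb R}$ with $p(\{0\})\ge1-\varepsilon$ has $E_p\le\sigma^2M^{\rm c}$. This bound is approached by laws with bounded support and $p(\{0\})>1-\varepsilon$.

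*Proof.* Replace the mass at infinity by a wide Gaussian law, whose Bayes risk tends to $\xi^2$. Concavity gives $R_p\le R_\varepsilon$, which proves the bound.

By Proposition 4.1(3), for each $\kappa>0$ some law of the stated kind has $R_p(\tau_\varepsilon)\ge(1-\kappa)R_\varepsilon(\tau_\varepsilon)$. Since $\tau_p\le\tau_\varepsilon$, we get $d_p\ge(1-\kappa)R_\varepsilon(\tau_\varepsilon)/\tau_\varepsilon^2$. Now use $E_p=\sigma^2d_pT(d_p)$ and let $\kappa\to0$. ∎

### 4.3 Connection to the convex program

Gordon's comparison theorem is not available for a general spectrum. The next proposition takes its place.

Rescale so that $\sigma=1$, and condition on $x$, $\tilde x$ and the spectrum $\Lambda=\operatorname{diag}(t_1,\dots,t_m,0,\dots,0)$. Then $A^TA=Q=O\Lambda O^T$ with $O$ Haar distributed. Suppose that $j(h)=J(x+h;\tilde x)$ is $C^2$ and strongly convex. The error $\hat h=\hat x_J-x$ and the gradient $\hat g=\nabla j(\hat h)$ satisfy
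$$\hat g+Q\hat h=O\Lambda^{1/2}N,\qquad N\sim N(0,I_n).$$
Almost surely $\hat g\neq0$.

For linearly independent $h,g$, let $a=\langle h,g\rangle/\|g\|$, and let $b$ be the distance from the origin to the line $h+\mathbb Rg$. We call $(a,b,\log\|g\|)$ the *shape* of the pair. For each $d\in(0,1)$, a quadratic equation gives unique $\lambda,\lambda'>0$ such that $\lambda'/(\lambda+\lambda')=d$ and
$$u=h+\lambda g\quad\text{is orthogonal to}\quad u'=h-\lambda'g .$$
Put $\tau=\|u\|/\sqrt n$ and $\omega=\|u'\|/\sqrt n$. Then
$$h=du+(1-d)u',\qquad g=\frac{u-u'}{\lambda+\lambda'},\qquad n\tau\omega=b\,(\lambda+\lambda')\|g\|. \tag{9}$$
For $Z',N\in\mathbb R^n$, the *ridge pair* with parameters $(\lambda',\omega)$ is
$$g'=(I+\lambda'\Lambda)^{-1}(\Lambda^{1/2}N-\omega\Lambda Z'),\qquad h'=\omega Z'+\lambda'g'. \tag{10}$$
It satisfies $g'+\Lambda h'=\Lambda^{1/2}N$.

**Proposition 4.3.** Let $2\le m\le(1-1/K)n$ and $t_i\in[1/K,K]$. Let $\mathcal N\subset\mathbb R^n$ and $\mathcal N'\subset\mathbb R^{2n}$ be Borel sets with standard Gaussian measures $\pi$ and $\pi'$. There is $C$, depending only on $K$, such that the following holds outside an event of probability $n^C(\pi+\pi')$. If
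$$\|\hat h\|,\ \|\hat g\|\le K\sqrt n,\qquad b\ge\sqrt n/K, \tag{11}$$
then for some $d\in[1/n,1-1/K]$ the parameters of $(\hat h,\hat g)$ satisfy both:

(i) $\hat h+\tilde\lambda\hat g=\tilde\tau Z$ for some $Z\notin\mathcal N$ and some $\tilde\lambda/\lambda,\ \tilde\tau/\tau\in[1,1+1/n]$;

(ii) for some $(Z',N)\notin\mathcal N'$, the shape of the ridge pair (10) is within $1/n$ of the shape of $(\hat h,\hat g)$ in each coordinate.

*Proof.* See Appendix A. ∎

Thus the solution is the proximal image of a typical Gaussian vector. The constant does not depend on the penalty.

### 4.4 The optimal penalty for a given law

**Proposition 4.4.** Let the entries of $x$ be i.i.d. from a law $p$ with bounded support, and let $E<E_p$. Then
$$\sup_JP\big(\|\hat x_J-x\|^2<nE\big)\to0 .$$

*Proof.* See Appendix B. ∎

For a deterministic signal, write $\vartheta_n=(p_n,\sigma,\sigma_s)$, where $p_n$ is the empirical law of $x$. Laws on $\bar{\mathbb R}$ carry a metric for weak convergence.

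**Proposition 4.5.** Fix $\vartheta=(p,\sigma,\sigma_s)$ and $E>E_p$. There are a separable strongly convex penalty $J$ and a neighborhood $U$ of $\vartheta$ such that $P(\|\hat x_J-x\|^2>nE)\to0$ uniformly over $\vartheta_n\in U$. Moreover, $\|\hat x_J-x\|^2/n$ has bounded second moment, uniformly over all $x$ and over noise levels in compact sets.

*Proof.* See Appendix C. ∎

## 5. Noise Sensitivity Analysis of Convex Programs

**Proposition 5.1.** Let $0<\delta,\varepsilon<1$ and $0<\gamma_s<\infty$, and let $A$ be as in Section 3.

(1) The minimax risk over all convex penalties is
$$\lim_{n\to\infty}\ \inf_J\ \sup_{\|x\|_0\le k}\frac1nE\|\hat x_J-x\|^2=\sigma^2M^{\rm c}.$$
Separable strongly convex penalties attain it. Among spectra with $\int t\,d\mu=1$, it is smallest when $AA^T=I/\delta$.

(2) We have
$$\mathcal M(M(\varepsilon))\le M^{\rm c}<\mathcal M(M^\pm(\varepsilon)).$$
In particular, $M^{\rm c}<M^*$ for Gaussian $A$. The left inequality is an equality if and only if
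$$L(\varepsilon)\le1+\tau(M(\varepsilon))^2/\sigma_s^2. \tag{12}$$
Moreover, $L(\varepsilon)\le\ell_\varepsilon$.

(3) For Gaussian $A$ on the LASSO phase transition curve $\delta=M^\pm(\varepsilon)$, as $\gamma_s\to\infty$,
$$M^*/M^{\rm c}\ge(1-o(1))\,\rho\,\alpha\sqrt{2\log\gamma_s}.$$

(4) For Gaussian $A$, suppose that
$$\gamma_s^2\ell_\varepsilon\le1\qquad\text{or}\qquad6\,\delta\,\ell_\varepsilon\log(2\gamma_s^2\ell_\varepsilon)\le M(\varepsilon). \tag{13}$$
Then $M^{\rm c}$ is the positive root of (2) with $a=M(\varepsilon)$. The limit in part (1) is unchanged if the infimum runs over all measurable estimators.

*Proof.* See Appendix D. ∎

Condition (12) has a simple meaning. Convexity limits the slope of the denoiser in $V$ to one, but puts no limit on its dependence on $\tilde X$. A denoiser of $\bar V$ may therefore have slope up to $1+\tau^2/\sigma_s^2$. A sufficiently accurate GENP makes room for the unrestricted minimax denoiser.

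The region (13) contains every $\delta$ when $\gamma_s$ is small. For every $\gamma_s$, it contains all sufficiently small $\delta$.

## 6. Parameterless Reconstruction

The estimate of $\sigma_s^2$ in [1] requires a reconstruction from $y$ alone, which is unstable above the phase transition. We use instead
$$\zeta=y-A\tilde x=w-Aw_s,$$
whose law does not depend on $x$. With $\mu_i=\int t^i\,d\mu$, Chebyshev's inequality given $A$ yields
$$\|\zeta\|^2/n\to\delta\sigma^2+\mu_1\sigma_s^2,\qquad\|A^T\zeta\|^2/n\to\mu_1\sigma^2+\mu_2\sigma_s^2 \tag{14}$$
in probability. The first limit determines $\sigma_s$ when $\sigma$ is known. The two limits determine both noise levels when $\delta\mu_2>\mu_1^2$, as for Gaussian $A$.

**Proposition 6.1.** There is an estimator that uses neither $\varepsilon$ nor $\sigma_s$, solves one program (5) with a separable strongly convex penalty selected from the data, and satisfies
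$$\limsup_n\frac1nE\|\hat x-x\|^2\le E_p\qquad\text{whenever }p_n\to p\text{ on }\bar{\mathbb R}.$$
For every $\varepsilon$, its worst-case risk over $k$-sparse signals is at most $\sigma^2M^{\rm c}+o(1)$. If $\delta\mu_2>\mu_1^2$, it does not use $\sigma$ either. If both noise levels are known, the penalty can be selected from $\tilde x$ alone.

*Proof.* See Appendix E. ∎

## 7. Conclusions and Future Work

We have found the exact minimax risk of GENP-aided convex reconstruction for right-orthogonally invariant matrices. It improves strictly on the GENP-LASSO formula and is attained adaptively in the whole plane.

Optimality among all estimators is proved only for Gaussian matrices under (13), and Proposition 5.1(3) is a one-sided bound. The parameterless estimator selects its penalty from a list produced by a covering argument, and we give no convergence rate for it. A practical selection rule with a rate would be useful.

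## Appendix A. Proof of Proposition 4.3

Constants $C$ depend only on $K$. Write $g=\nabla j(h)$, $\bar g=g/\|g\|$ and $H=\nabla^2j(h)$. Let $\phi_\tau$ be the density of $N(0,\tau^2I_n)$, and let $\phi_\Lambda$ be that of $N(0,\Lambda)$ on $\mathbb R^m=\operatorname{range}\Lambda$. Let $s_i$ be the area of the unit sphere of $\mathbb R^i$. Let $e_l$ denote the $l$-th elementary symmetric function of the eigenvalues of a matrix.

**Step 1: the density of $\hat h$.** Add independent Gaussian noise of variance $\kappa$ to the last $n-m$ coordinates of $\Lambda^{1/2}N$. The map $h\mapsto g+Qh$ is a diffeomorphism. Given $O$, the perturbed solution therefore has density $\det(Q+H)$ times the noise density at $O^T(g+Qh)$.

The last $n-m$ coordinates of this point are those of $O^Tg$. Under Haar measure their density is continuous at zero, with value $(s_m/s_n)\|g\|^{m-n}$. Average over $O$ and let $\kappa\to0$. The convergence is locally uniform on the set where $h,g$ are linearly independent. On this set $\hat h$ thus has density
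$$\frac{s_m}{s_n}\|g\|^{m-n}\,E\Big[\det(Q+H)\,\phi_\Lambda\big(\|g\|\theta+\Lambda(a\theta+b\chi)\big)\Big]. \tag{15}$$
Here $\theta$ is uniform on the unit sphere of $\mathbb R^m$, and $\chi$ is uniform on the unit sphere of $\theta^\perp\subset\mathbb R^n$. The matrix $O$ is Haar conditioned on $O^T\bar g=\theta$ and $O^Th=a\theta+b\chi$. Let $S$ denote (15) with the determinant removed.

**Step 2: the determinant.** Expand
$$\det(Q+H)=\sum_{\mathcal I\subset[m]}\Big(\prod_{i\in\mathcal I}t_i\Big)\det(O^THO)_{\mathcal I^c}.$$
Fix $\mathcal I$ of size $l$, and let $o$ be the wedge product of the columns of $O$ indexed by $\mathcal I^c$. The minor equals $\langle o,(\wedge^{n-l}H)o\rangle$.

The operator $E[oo^T\mid\theta,\chi]$ has trace one and commutes with the group $O(n-2)$ fixing $h$ and $g$. The irreducible constituents of $\wedge^{n-l}\mathbb R^n$ under this group are the nonzero spaces $\wedge^{n-l-i}\mathbb R^{n-2}$ for $i=0,1,2$. Each has dimension at least $\binom nl/n^2$. Every eigenspace of the operator has at least this dimension, so its norm is at most $n^2/\binom nl$. The conditional mean of the minor is therefore at most $n^2e_{n-l}(H)/\binom nl$.

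When $l=m$, the columns indexed by $\mathcal I^c$ are orthogonal to $g$. We may then replace $H$ by $H_\perp=(I-\bar g\bar g^T)H(I-\bar g\bar g^T)$. Put $H_m=H_\perp$ and $H_l=H$ for $l<m$. The density (15) is at most $n^2\sum_{l=0}^mG_l(h)$, where
$$G_l(h)=S\,e_l(\Lambda)\,e_{n-l}(H_l)\Big/\binom nl .$$

**Step 3: comparison with the ridge pair.** Fix $h$ satisfying (11), fix $l$, and take $d=\max(l,1)/n$. From (9),
$$\frac1K\le\tau\le Kn,\qquad\frac1K\le\omega\le K^2,\qquad\lambda'\|g\|\le C\sqrt n,\qquad\frac{\|u\|}K\le\lambda\|g\|\le C\|u\|. \tag{16}$$

For standard Gaussian $(Z',N)$, the ridge pair has density
$$\det(I+\lambda'\Lambda)\,\phi_\omega(h'-\lambda'g')\,\phi_\Lambda(g'+\Lambda h')$$
on $\mathbb R^n\times\mathbb R^m$. In polar coordinates, the density of its shape, evaluated at the shape of $(h,g)$, is
$$F=s_ns_{n-1}\|g\|^nb^{n-2}\det(I+\lambda'\Lambda)\,\phi_\omega(u')\,S .$$
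With $\lambda',\omega$ held fixed, (11) and (16) show that $\log F$ is $Cn$-Lipschitz in the shape on the box of radius $1/n$. Hence $F\le Cn^3P_l$, where $P_l$ is the probability that the shape of the ridge pair falls in this box.

By (9),
$$\phi_\tau(u)\phi_\omega(u')=\big(2\pi e\,b(\lambda+\lambda')\|g\|/n\big)^{-n}.$$
Stirling's formula gives $s_ns_{n-1}\ge n^{-C}(2\pi e/n)^n$. Therefore
$$S\le n^CP_l\,\frac{(\lambda+\lambda')^n\,\phi_\tau(u)}{\det(I+\lambda'\Lambda)}.$$
Our choice of $d$ gives $\binom nld^l(1-d)^{n-l}\ge1/(4n)$. Thus $(\lambda+\lambda')^n/\binom nl\le4n\lambda'^{\,l}\lambda^{n-l}$, and
$$G_l(h)\le n^CP_l\,\frac{\lambda'^{\,l}e_l(\Lambda)}{\det(I+\lambda'\Lambda)}\,\det(I+\lambda H_l)\,\phi_\tau(u).$$

The fraction is the probability that $m$ independent Bernoulli variables with means $\lambda't_i/(1+\lambda't_i)$ sum to $l$. It is at most one, and for $l<m$ it is at most $mK/\lambda'\le n^C/\lambda$. By Cramer's rule, $\det(I+\lambda H_\perp)=\det(I+\lambda H)\,\bar g^T(I+\lambda H)^{-1}\bar g$. So for every $l$,
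$$G_l(h)\le n^CP_l\,W_\lambda\,\det(I+\lambda H)\,\phi_\tau(h+\lambda g),\qquad W_\lambda=\frac1\lambda+\bar g^T(I+\lambda H)^{-1}\bar g. \tag{17}$$

**Step 4: integration.** Keep $P_l$ fixed. By (16), the rest of the right side of (17) decreases by at most a constant factor when $(\lambda,\tau)$ is replaced by any $(\tilde\lambda,\tilde\tau)$ in the window of (i). We may therefore average over this window against $d\log\tilde\lambda\,d\log\tilde\tau$, at the cost of a factor $Cn^2$.

Call $h$ bad if it satisfies (11) and, for every $l$, condition (i) or (ii) fails. If (ii) fails, then $P_l\le\pi'$. If (i) fails, then $Z=(h+\tilde\lambda g)/\tilde\tau$ lies in $\mathcal N$ throughout the window.

Integrate over bad $h$, and change variables from $h$ to $Z$ for fixed $(\tilde\lambda,\tilde\tau)$. The determinant and the Gaussian density in (17) become the standard Gaussian measure. Hence
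$$P(\hat h\text{ is bad})\le n^C\,E_Z\Big[(\pi'+1_{\mathcal N}(Z))\iint W_{\tilde\lambda}\,d\log\tilde\lambda\,d\log\tilde\tau\Big].$$
By (11) and (16), the integral is restricted to $\tilde\tau,\ \tilde\lambda\|g\|\in[n^{-C},n^C]$ and $\tilde\lambda\ge n^{-C}$. Differentiating $h+\tilde\lambda g=\tilde\tau Z$ at fixed $Z,\tilde\tau$ gives
$$\frac{d\log(\tilde\lambda\|g\|)}{d\log\tilde\lambda}=\bar g^T(I+\tilde\lambda H)^{-1}\bar g .$$
Both terms of $W_{\tilde\lambda}$ therefore integrate to at most $n^C$. ∎

## Appendix B. Proof of Proposition 4.4

We take $\sigma=1$ and first record two facts.

*Concentration.* Consider $O(n)$ independent coordinates, each standard normal or confined to an interval of bounded length. If $F\ge0$ is an $O(1)$-Lipschitz function of them, then for each $\kappa>0$ and large $n$,
$$P\big(|F-(EF^2)^{1/2}|>\kappa\sqrt n\big)\le e^{-cn}. \tag{18}$$
This follows from Gaussian concentration in the normal coordinates and Hamming concentration in the bounded ones [17]. Indeed, changing $\kappa'n$ bounded coordinates changes $F$ by $O(\sqrt{\kappa'n})$.

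*Distance to a line.* The number $b$ is the distance from $x$ to the line $\hat x_J+\mathbb R\hat g$, which is determined by the data. When $\|A\|^2\le B$, the vector $y$ can be generated from $A$ and $x+N(0,I/B)$ by multiplying by $A$ and adding independent noise. Condition on this stronger observation and on the data. The entries of $x$ remain independent, and the conditional mean of $b^2$ is at least the sum of their variances minus the largest one. If the average variance converges to a positive constant, (18) gives $b\ge c\sqrt n$ with probability tending to one, uniformly in $J$.

We may assume that $p$ is not a point mass, since otherwise $E_p=0$. Condition on $\tilde x$ and $\Lambda$. All bounds below are uniform in $J$, so we may assume that $J$ is $C^2$ and strongly convex. To see this, add $\kappa\|z\|^2$ to a general $J$. At fixed $n$ the minimizer converges to the least-norm minimizer as $\kappa\to0$. For fixed $\kappa$, approximate $J$ by mollified Moreau envelopes. Fatou's lemma transfers the bound through both limits.

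Since $\|\hat g\|\le\|A^Tw\|+B\|\hat h\|$, the second fact shows that (11) holds with high probability on $\{\|\hat h\|^2<nE\}$, for a fixed $K$. Let $\kappa>0$ be small. We now choose the exceptional sets.

**The set $\mathcal N$.** Write $f_\lambda=v-\operatorname{prox}_{\lambda J}(v)$, evaluated at $v=x+\tau Z$, and put $K'=K+2\tau_p$. We claim that, for $\tilde x$ in a set of probability tending to one, the following holds outside an exponentially unlikely set of $(x,Z)$: we have $\|Z\|\le2\sqrt n$ and
$$\|\tau Z-cf_\lambda\|^2\ge n\,(R_p(\tau)-\kappa) \tag{19}$$
for all $\tau\in[1/K,\tau_p]$, $c\in[0,K]$ and $\lambda>0$ with $\|f_\lambda\|\le K'\sqrt n$.

First fix the parameters. The $i$-th entry of $cf_\lambda$ is nondecreasing in $v_i$, and the pairs $(x_i,Z_i)$ are independent given $\tilde x$. So the conditional mean of the left side of (19) is at least the sum of the scalar minima (6) conditional on $\tilde X=\tilde x_i$. This sum is $n(R_p(\tau)+o(1))$ by the law of large numbers. Now apply (18).

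Finite nets handle $\tau$ and $c$. For $\lambda_1<\lambda_2$, monotonicity of $\nabla J$ gives $\langle f_{\lambda_1},f_{\lambda_2}-f_{\lambda_1}\rangle\ge0$, and hence
$$\|f_{\lambda_2}-f_{\lambda_1}\|^2\le\|f_{\lambda_2}\|^2-\|f_{\lambda_1}\|^2 .$$
Choose a grid of $\lambda$, starting at zero, along which $(E\|f_\lambda\|^2)^{1/2}$ increases in steps of $\kappa'\sqrt n$. Stop at $\lambda=\infty$ or when this quantity exceeds $(K'+1)\sqrt n$. The grid has $O(1/\kappa')$ points. By (18) and the last display, every relevant $f_\lambda$ is within $O(\sqrt{\kappa'n})$ of a grid value. This proves the claim. Let $\mathcal N$ be the section of the exceptional set at $x$.

**The set $\mathcal N'$.** The vector $g'$ in (10) is proportional to the vector with entries $c_i(N_i/\sqrt{t_i}-\omega Z_i')$, $i\le m$, where $c_i=t_i(1+\lambda')/(1+\lambda't_i)$. These weights lie in $[1/K,K]$ and are uniformly Lipschitz in $\lambda'/(1+\lambda')$. Concentration of quadratic forms, a finite net and Cauchy–Schwarz give
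$$\frac{\langle Z',g'\rangle^2}{n\|g'\|^2}\le\frac{\omega^2(\sum c_i)^2}{n\sum c_i^2(\omega^2+1/t_i)}+\frac\kappa2\le D(\omega^2)+\kappa \tag{20}$$
for all $\lambda'>0$ and $\omega\in[1/K,K^2]$, outside a set $\mathcal N'$ of measure $e^{-cn}$.

**Conclusion.** Apply Proposition 4.3 given $x$, and average over $x$. With high probability on $\{\|\hat h\|^2<nE\}$, conditions (i) and (ii) hold.

If $\tilde\tau>\tau_p$, then (7) and (19) with $c=1$ give $\|\hat h\|^2\ge n(E_p-\kappa)$.

Otherwise put $q=\omega^2/(\tau^2+\omega^2)$. The right triangle with vertices $0,u,u'$ has altitude $b$, so
$$b^2=nq\tau^2=n(1-q)\omega^2,\qquad\langle u',\hat g\rangle^2=q\,\|u'\|^2\|\hat g\|^2 .$$
The foot of the altitude is $\tilde\tau Z-c\tilde\lambda\hat g$ for some $0\le c\le1/(1-d)\le K$. Since $R_p(\tilde\tau)\ge d_p\tilde\tau^2$, inequality (19) gives $q\ge d_p-K^2\kappa$. Condition (ii) and (20) give $q\le D(\omega^2)+2\kappa$.

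Hence $\omega^2\ge D^{-1}(d_p)-o_\kappa(1)$, where $o_\kappa(1)\to0$ as $\kappa\to0$. The function $\omega^2(1-D(\omega^2))$ is increasing, so
$$\frac{\|\hat h\|^2}n\ge\frac{b^2}n\ge D^{-1}(d_p)(1-d_p)-o_\kappa(1)=E_p-o_\kappa(1).$$
For small $\kappa$, both cases contradict $\|\hat h\|^2<nE$. ∎

## Appendix C. Proof of Proposition 4.5

If $p$ is a point mass at a finite $x_0$, take $J=\frac\beta2\|z-z^0\|^2$, where $z_i^0=x_0$ if $|\tilde x_i|\le\beta$ and $z^0_i=\tilde x_i$ otherwise. Then $\|\hat x_J-x\|\le\|z^0-x\|+\|A^Tw\|/\beta$. This suffices for large $\beta$ and small $U$. In all other cases $d_p>0$. Normalize $\sigma=1$.

**Step 1: matched parameters.** For a rule $f$ and a level $\tau$, define
$$d=1-\frac{E[Zf]}\tau,\qquad\tau^2+\omega^2=\frac{Ef^2}{(1-d)^2},\qquad\lambda'=D^{-1}(d),\qquad\lambda=\frac{1-d}d\lambda',$$
$$G(\tau)=\frac1{d^2(\tau^2+\omega^2)}\int\frac{\lambda'^2\,t\,(1+\omega^2t)}{(1+\lambda't)^2}\,d\mu(t). \tag{21}$$
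Keep $f$ equal to the optimal rule $f_*$ at level $\tau_p$, and vary $\tau$. At $\tau=\tau_p$, Proposition 4.1(1) and (8) give $d=d_p$, $\lambda'=\omega^2$ and $G=1$. The function $G$ is differentiable there, because $f_*$ is Lipschitz and $V$ has a conditional density.

Let $q=\omega^2/(\tau^2+\omega^2)$. Cauchy–Schwarz gives $G\ge q/D(\omega^2)$. Also
$$q\tau^2=\min_{c\ge0}E(\tau Z-cf)^2\ge R_p(\tau).$$
For $\tau$ slightly below $\tau_p$ we thus have $d_p\le q<\delta$, and $D^{-1}(q)=\omega^2T(q)/\tau^2\ge\omega^2\tau_p^2/\tau^2$. Therefore
$$G(\tau)\ge\frac{D(\omega^2\tau_p^2/\tau^2)}{D(\omega^2)}\ge1+c\,(\tau_p-\tau)$$
for some $c>0$. So $G'(\tau_p)<0$, and $G-1$ changes sign at $\tau_p$.

**Step 2: regularization.** Replace $f_*(\cdot,\tilde x)$ by the best linear rule whenever $|\tilde x|$ or $|f_*(\tilde x,\tilde x)|$ exceeds a large constant. Mollify symmetrically in $v$, and mix in the linear rule with a small weight. The resulting rule $f$ has three properties:

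- it is $C^1$ in $v$, with slope bounded away from zero and one;
- $f(\tilde x,\tilde x)$ is bounded;
- it is the linear rule for large $|\tilde x|$.

By dominated convergence, $Ef^2$ and $E[Zf]$ approximate their values for $f_*$ locally uniformly in $\tau$. By the sign change, we can choose such an $f$ and a level $\tau_0$ with $G(\tau_0)=1$ and $E(\tau_0Z-f)^2<E$. Denote the associated parameters by $d_0,\omega_0,\lambda_0,\lambda_0'$.

Define $\varphi(\cdot,\tilde x)$ by $\varphi'(v-f(v,\tilde x),\tilde x)=f(v,\tilde x)$, and put
$$J(z;\tilde x)=\lambda_0^{-1}\sum_i\varphi(z_i,\tilde x_i).$$
This penalty is $C^2$ and $c_0$-strongly convex for some $c_0>0$, and $\|\nabla J(\tilde x)\|\le C\sqrt n$. Hence
$$\|\hat x_J-\tilde x\|\le\big(\|A^T(w-Aw_s)\|+C\sqrt n\big)/c_0 .$$
This proves the moment bound. It also gives $\|\hat h\|,\|\hat g\|\le C\sqrt n$ with high probability.

**Step 3: reference pairs.** Let $\kappa>0$. The constants in $O(\cdot)$ below do not depend on $\kappa$.

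For the analysis only, add independent random signs of size $\kappa$ to the entries of $x$, leaving $\tilde x$ unchanged. By strong convexity this moves $\hat h$ by $O(\kappa\sqrt n)$. The line argument of Appendix B now gives (11) with high probability, for some $K=K(\kappa)$.

Given $Z$, define
$$g_0=f(x+\tau_0Z,\tilde x)/\lambda_0,\qquad h_0=\tau_0Z-\lambda_0g_0,$$
so that $g_0=\nabla j(h_0)$. Given $(Z',N)$, let $(h_0',g_0')$ be the ridge pair with parameters $(\lambda_0',\omega_0)$.

For each of these two pairs $(h,g)$, consider the Gram matrix of $(h+\lambda_0g,\ h-\lambda_0'g)/\sqrt n$. Its limit at the parameter $\vartheta$ is $\operatorname{diag}(\tau_0^2,\omega_0^2)$, up to the $O(\kappa)$ perturbation. For the first pair this is the definition of $d_0$ and $\omega_0$. For the second it follows from $D(\lambda_0')=d_0$ and $G(\tau_0)=1$.

The scalar moments of $f$ given $X=x$ are continuous in $x\in\bar{\mathbb R}$ and in the noise levels. Their empirical versions have variance $O(1/n)$, since $|f|\le C+|v-\tilde x|$. So if $U$ is small, the following holds with high probability, uniformly on $U$. Both Gram matrices are within $O(\kappa)$ of the stated limit, outside sets $\mathcal N,\mathcal N'$ of exponentially small Gaussian measure. Apply Proposition 4.3 with these sets.

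**Step 4: comparison.** By (9), there are orthonormal $\nu,\nu'$ and coefficients $a_1,a_2,b_1,b_2\ge0$ with
$$\hat h=a_1\nu+a_2\nu',\qquad\hat g=b_1\nu-b_2\nu'.$$
Up to $O(\kappa\sqrt n)$, both reference pairs have such a representation in their own orthonormal frames, with common nonnegative coefficients $a_1^0,a_2^0,b_1^0,b_2^0$. Put
$$\Delta=(a_1-a_1^0)(b_1-b_1^0)-(a_2-a_2^0)(b_2-b_2^0).$$

Take $Z$ from (i). The frames of $(\hat h,\hat g)$ and $(h_0,g_0)$ share their first vector $Z/\|Z\|$, up to $o(1)$. Their second vectors have inner product at most one. Hence
$$c_0\|\hat h-h_0\|^2\le\langle\hat h-h_0,\hat g-g_0\rangle\le\Delta+O(\kappa n).$$

Take $(Z',N)$ and $(h',g')$ from (ii). This pair has the coefficients of $(\hat h,\hat g)$, up to $o(\sqrt n)$. Its frame shares the second vector $Z'/\|Z'\|$ with that of $(h_0',g_0')$, and the first vectors have inner product at most one. Since $g'-g_0'=-\Lambda(h'-h_0')$,
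$$0\ge\langle h'-h_0',g'-g_0'\rangle\ge\Delta-O(\kappa n).$$

Thus $\|\hat h-h_0\|^2=O(\kappa n)$. Finally $\|h_0\|^2/n=E(\tau_0Z-f)^2+O(\kappa)$, so a small $\kappa$ completes the proof. ∎

## Appendix D. Proof of Proposition 5.1

### Part (1)

Take $p$ as in the second claim of Proposition 4.2. An i.i.d. signal with this law is $k$-sparse with probability tending to one, so Proposition 4.4 gives the lower bound. Proposition 6.1 with known noise levels gives the upper bound. Its proof does not use Proposition 5.1.

If $\int t\,d\mu=1$, Jensen's inequality gives $D(\lambda')\le\lambda'/(1+\lambda'/\delta)$, with equality when $AA^T=I/\delta$. This spectrum therefore minimizes $T$, and hence $M^{\rm c}$.

### Part (2)

*Strict improvement.* Let $\chi(\tilde x)=\operatorname{sign}(\tilde x)1\{|\tilde x|>K\}$. The estimate $\eta(\bar V;\alpha\xi)+c\chi(\tilde X)$ comes from a rule. Its risk at $x$ is
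$$\xi^2r(x/\xi)+2c\,\beta(x)+O(c^2),\qquad\beta(x)=E\big[(\eta(\bar V;\alpha\xi)-x)\chi(\tilde X)\big],$$
uniformly in $x$. The function $\beta$ is bounded and tends to $-\alpha\xi$ as $|x|\to\infty$. On compact sets, $r$ stays strictly below $1+\alpha^2$. So, as $c\downarrow0$, the supremum of the risk is at most $\xi^2(1+\alpha^2)-2c\alpha\xi+o(c)$.

Choose $K$ with $|\beta(0)|\le\varepsilon\alpha\xi/2$. The worst risk over $\mathcal F_\varepsilon$ is then at most $M^\pm(\varepsilon)\xi^2-c\,\varepsilon\alpha\xi+o(c)$. Hence $R_\varepsilon<M^\pm(\varepsilon)\xi^2$ at every $\tau$, which gives the right inequality.

*The equality criterion.* Let $p$ be $p_\varepsilon$ scaled by $\xi$. Its posterior mean $\xi\eta_\varepsilon(\bar V/\xi)$ has risk $M(\varepsilon)\xi^2$ under $p$, and no more under any law in $\mathcal F_\varepsilon$. Thus $R_\varepsilon\ge M(\varepsilon)\xi^2$, which gives the left inequality.

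This posterior mean comes from a rule exactly when $L(\varepsilon)\xi^2/\tau^2\le1$. In that case $R_\varepsilon(\tau)=M(\varepsilon)\xi^2$. Otherwise $R_p(\tau)>M(\varepsilon)\xi^2$, because the infimum (6) is attained and the Bayes estimate is unique. Apply this at $\tau=\tau(M(\varepsilon))\le\tau_\varepsilon$ to obtain (12).

*The slope bound.* The risk of $\eta_\varepsilon$ at any point is at most $M(\varepsilon)/\varepsilon$. Since $\eta_\varepsilon$ is nondecreasing, its risk at $y$ is at least $\frac12(\eta_\varepsilon(y)-y)^2$. Hence $|\eta_\varepsilon(y)-y|\le\beta_0:=\sqrt{2M(\varepsilon)/\varepsilon}$. For $t=\pm1$,
$$\log E[e^{t(X-y)}\mid X+Z=y]=\int_0^t(\eta_\varepsilon(y+s)-y)\,ds\le\tfrac12+\beta_0 .$$
The function $s\mapsto\cosh\sqrt s$ is convex, so the posterior standard deviation is at most $\beta_0+\frac12+\log2<\beta_0+1.2$. The slope $\eta_\varepsilon'$ equals the posterior variance. By (4),
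$$L(\varepsilon)\le2\beta_0^2+2.88\le8\log(1/\varepsilon)+10.88\le\ell_\varepsilon .$$

### Part (3)

Write $M^\pm=M^\pm(\varepsilon)$. We first show that, as $\nu=\tau/\sigma_s\to0$,
$$\frac{R_\varepsilon(\tau)}{\tau^2}\le M^\pm-(4-o(1))\frac{\varepsilon^2\alpha^2}{M^\pm}\,\nu^2\log\frac1\nu. \tag{22}$$
Scale so that $\tau=1$. Put $b^2=4\log(1/\nu)$ and $c=\varepsilon\alpha\nu b/M^\pm$, and let $\chi$ be clipping at $\pm K$. Consider the estimate $\eta(V+c\chi(\tilde X/\sigma_s);\alpha)$, which comes from a rule. By symmetry we consider only $x\ge0$.

Differentiating the Gaussian density gives, uniformly in $x$,
$$E(\eta(x+s+Z;\alpha)-x)^2=r(x)+r_1(x)s+r_2(x)s^2+O(|s|^3).$$
Here $r_1,r_2$ are bounded, $r_1(0)=0$, $r_2(0)=2\Phi(-\alpha)$, and $(r_1,r_2)\to(-2\alpha,1)$ as $x\to\infty$. The function $\bar\chi(y)=E\chi(y+Z')$ is increasing. For $y\ge0$ it satisfies $0\le\bar\chi(y)\le y$ and $E\chi(y+Z')^2\le1+K\bar\chi(y)$.

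Fix a small $\kappa>0$ and take $K$ large. For $x\ge(1-\kappa)b$ we have $\bar\chi(\nu x)\ge(1-2\kappa)\nu b$, so the risk is at most
$$1+\alpha^2-2\alpha(1-2\kappa)c\nu b+c^2+o(c^2).$$
The same bound holds for $x\le(1-\kappa)b$. There the perturbation is $O(c^2)$, while Stein's formula gives
$$1+\alpha^2-r(x)\ge2P(|x+Z|\le\alpha)\ge c'\nu^{2(1-\kappa)^2}\gg c^2 .$$
At zero the risk is at most $r(0)+2\Phi(-\alpha)c^2+o(c^2)$. Combine these bounds with weights $\varepsilon$ and $1-\varepsilon$, use (3), and let $\kappa\to0$. This proves (22).

Now take $\sigma=1$ and $\delta=M^\pm$. By (2), $M^*\sim\delta\gamma_s$. Hence $\tau_\varepsilon^2=1+M^{\rm c}/\delta=O(\gamma_s)$, and $\nu^2=\tau_\varepsilon^2/\gamma_s^2=O(1/\gamma_s)$. Equations (8) and (22) give
$$\frac\delta{\tau_\varepsilon^2}=\delta-\frac{R_\varepsilon(\tau_\varepsilon)}{\tau_\varepsilon^2}\ge(2-o(1))\frac{\varepsilon^2\alpha^2\tau_\varepsilon^2}{\delta\gamma_s^2}\log\gamma_s .$$
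Therefore $M^{\rm c}\le\delta\tau_\varepsilon^2\le(1+o(1))\,\delta^2\gamma_s/(\varepsilon\alpha\sqrt{2\log\gamma_s})$, as claimed.

### Part (4)

Normalize $\sigma_s=1$, so that $\sigma^{-2}=\gamma_s^2$. Write $M=M(\varepsilon)$, $r_*=\tau(M)^{-2}$ and $\bar r=1/\ell_\varepsilon<0.091$. Equation (8) becomes
$$\frac{Mr_*}{1+r_*}+\delta\sigma^2r_*=\delta. \tag{23}$$
In the first case of (13), $r_*<\gamma_s^2\le\bar r$. Otherwise $\gamma_s^2>\bar r$ and $\delta\le M\bar r/(6\log2)$, so $r_*<\bar r/2$. In both cases (12) holds, and $\sigma^2M^{\rm c}=M/(1+r_*)$. It remains to bound every estimator from below.

*Mutual information.* Let $I_p(s)$ and $\operatorname{mmse}_p(s)$ refer to the channel $\sqrt sX+Z$. We use $I_p'=\operatorname{mmse}_p/2$, its vector form, and $\operatorname{mmse}_p'=-E[\operatorname{Var}(X\mid\sqrt sX+Z)^2]$ [18, 19]. For Gaussian $A$ and an i.i.d. signal whose law $p$ has bounded support, the replica formula proved in [20] states that
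$$\frac1nI(x;y\mid A)\to\min_{0<r\le\sigma^{-2}}\{I_p(r)+\Gamma(r)\},\qquad\Gamma(r)=\frac\delta2\big(\sigma^2r-1-\log(\sigma^2r)\big).$$
We deduce that, with a GENP of precision $s_0$,
$$\frac1nI(x;y,\tilde x\mid A)\to\min_{0<r\le\sigma^{-2}}\{I_p(s_0+r)+\Gamma(r)\}. \tag{24}$$

Quantize $\tilde x_i$ to a label $l_i\in\{1,\dots,q\}$ with $I(x_i;\tilde x_i\mid l_i)\le\kappa$. Replacing $\tilde x$ by the labels changes the normalized vector information and the scalar information in (24) by at most $\kappa$. Apply the replica formula to $x'=x+Kl$ and $y'=Ax'+w$. For large $K$, the vector $x'$ determines $(x,l)$, so
$$I(x';y'\mid A)=H(l)-H(l\mid y',A)+I(x;y\mid l,A).$$
The same identity holds in the scalar channel.

With high probability $\|y'-KAl\|\le C\sqrt n$. For a fixed integer vector $v$ with at least $\kappa'n$ nonzero entries,
$$P(K\|Av\|\le2C\sqrt n)\le\big(C'/(K\sqrt{\kappa'})\big)^m .$$
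A union bound over $(2q)^n$ vectors and Fano's inequality show that $\limsup_nH(l\mid y',A)/n\to0$ as $K\to\infty$. The scalar conditional entropy tends to zero uniformly for $r$ bounded away from zero. It is at most $\log q$, while $\Gamma(0+)=\infty$, so small $r$ do not affect the minimum. Cancel the label entropy, add $I(x_1;l_1)$ to both sides, and let $\kappa\to0$. This proves (24).

*The minimizer.* Let $p$ be $p_\varepsilon$ scaled by $(1+r_*)^{-1/2}$, and put
$$\Psi(r)=\tfrac12\int_0^r\operatorname{mmse}_p(1+s)\,ds+\Gamma(r),\qquad 2r\Psi'(r)=r\operatorname{mmse}_p(1+r)+\delta\sigma^2r-\delta .$$
We claim that $r_*$ is the unique minimizer of $\Psi$ on $(0,\gamma_s^2]$. The function $\psi(s)=s\operatorname{mmse}_p(s)$ is at most $M$, with equality at $1+r_*$. By (23), $\Psi'<0$ below $r_*$ and $\Psi'(r_*)=0$.

Let $W=\operatorname{Var}(Z\mid\sqrt sX+Z)$, so that $EW=\psi(s)$. Jensen's inequality gives $Ee^{W/4}\le Ee^{Z^2/4}=\sqrt2$. Since $e^{W/4}-1\ge\frac W4e^{W/8}$, we get $E[We^{W/8}]\le2$. A second use of Jensen's inequality, under the size-biased law, gives
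$$-\frac{s\operatorname{mmse}_p'(s)}{\operatorname{mmse}_p(s)}=\frac{EW^2}{EW}\le8\log\frac2{\psi(s)} .$$
By Grönwall's inequality and (4), $\log(2/\psi(s))\le s^8\log(2/\varepsilon)$ for $s\ge1+r_*$. Since $(1+\bar r)^7<2$,
$$-\frac d{dr}\log\operatorname{mmse}_p(1+r)\le\frac1{\bar r}\qquad\text{on }[r_*,\bar r].$$
Thus $r\operatorname{mmse}_p(1+r)$ is nondecreasing there, and $\Psi'>0$ on $(r_*,\bar r]$. This settles the first case of (13).

In the second case, the last display gives $\operatorname{mmse}_p(1+r)\ge M/(e(1+r_*))>M/3$ on $[r_*,\bar r]$. For $\bar r\le r\le\gamma_s^2$ it follows that
$$2\big(\Psi(r)-\Psi(\bar r/2)\big)>M\bar r/6-\delta\log(2\gamma_s^2/\bar r)\ge0 .$$
This proves the claim.

*The lower bound.* Approximate $p$ in total variation by a law $p'$ with bounded support and $p'(\{0\})>1-\varepsilon$. The left side of (24) is concave in $s_0$, and its derivative is half the Bayes risk per entry. Take a difference quotient between $s_0=1$ and $s_0=1+\kappa$. The limit inferior of the Bayes risk is then at least $\operatorname{mmse}_{p'}(1+\kappa+r')$, where $r'$ minimizes (24) for $p'$ at $s_0=1+\kappa$.

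As $p'\to p$ and $\kappa\to0$, the objective converges uniformly to $\Psi$ up to an additive constant. Hence $r'\to r_*$, and the bound tends to $M/(1+r_*)$. Finally, any estimator can be clipped to a bounded interval containing the support of $p'$, and $x$ is $k$-sparse with probability tending to one. The Bayes bound is therefore a minimax bound. ∎

## Appendix E. Proof of Proposition 6.1

We first estimate $\vartheta_n$. Unknown noise levels are estimated by solving (14). The empirical law of $\tilde x$ approaches $p_n*N(0,\sigma_s^2)$ in probability, uniformly in $x$. Here convolution fixes the mass at infinity.

The map $(p,\sigma_s)\mapsto(p*N(0,\sigma_s^2),\sigma_s)$ is continuous and injective. Its domain is compact when $\sigma_s$ ranges over a compact interval, so its inverse is uniformly continuous. An approximate minimum-distance fit therefore gives $\hat\vartheta$ with $\operatorname{dist}(\hat\vartheta,\vartheta_n)\to0$ in probability. The convergence is uniform in $x$ and over noise levels in compact sets.

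For each $\vartheta$ and $E>E_p$, Proposition 4.5 gives a penalty and an open ball $U$ around $\vartheta$ whose double is covered by the guarantee. The open sets $U\times(E,\infty)$ cover $\{(\vartheta,t):t>E_p\}$. By the Lindelöf property, countably many of them suffice. List the corresponding triples as $(J_i,U_i,E_i)$.

Among the indices $i\le N$ with $\hat\vartheta\in U_i$, select one with the smallest $E_i$, and solve (5) with $J_i$. If there is no such index, use $J_1$.

Fix $N$, and let the noise levels lie in $[1/N,N]$. Uniformly in $x$, with probability tending to one, we have $\operatorname{dist}(\hat\vartheta,\vartheta_n)\le1/N$, and every eligible program has loss per entry at most its $E_i$. By the second moment bounds, the complementary event contributes $o(1)$ to the risk. These statements remain true if $N=N_n\to\infty$ slowly enough.

Suppose that $p_n\to p$, and let $t>E_p$. Some index $i$ has $\vartheta\in U_i$ and $E_i<t$. For large $n$ this index is eligible on the good event, so the risk is at most $t+o(1)$. This proves the first claim, and the argument applies along any subsequence.

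Every sequence of $k$-sparse signals has a subsequence along which $p_n$ converges on $\bar{\mathbb R}$ to a law with $p(\{0\})\ge1-\varepsilon$. Proposition 4.2 now gives the worst-case bound. If both noise levels are known, $\hat\vartheta$ depends only on $\tilde x$. ∎
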